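# A LOWER BOUND FOR THE INCREMENTAL AGGREGATED GRADIENT METHOD ON EVERY STRICTLY CONVEX QUADRATIC SUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental aggregated gradient method, with a fixed cyclic order and a constant step size, is studied for $L$ quadratic functions on $\mathbb R^p$ whose sum is strictly convex with condition number $\kappa$. The step sizes that give convergence from all initial points are determined exactly. For every such problem and step size, the asymptotic convergence factor $\rho$ per cycle is shown to satisfy $(1+\rho)/(1-\rho)\ge 4\kappa/\pi^2-C\log(2p)$, where $C$ is an absolute constant. For steepest descent with its best constant step size, the same ratio equals $\kappa$. If the components are convex, the logarithm can be replaced by its square root. Examples show that $4/\pi^2$ is the best constant valid for all $L$, and that for each $L\ge3$ the order of both correction terms is optimal. In particular, the asymptotic factor can stay bounded away from one as $\kappa\to\infty$, but only if the dimension is exponential in $\kappa$.

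## 1. Introduction

This paper concerns the problem

$$\text{minimize}\quad f(x)=\sum_{l=1}^L f_l(x),\qquad f_l(x)=\tfrac12x'Q_lx-c_l'x,\qquad x\in\mathbb R^p, \tag{1.1}$$

where $L\ge2$, the matrices $Q_l$ are symmetric, and $Q=\sum_lQ_l$ is positive definite. The individual $Q_l$ may be indefinite. We denote the extreme eigenvalues of $Q$ by $\lambda_{\min}$ and $\lambda_{\max}$, their ratio by $\kappa=\lambda_{\max}/\lambda_{\min}$, and the minimum point by $x^\star$.

The incremental aggregated gradient (IAG) method of Blatt, Hero, and Gauchman [3] starts from arbitrary points $x^1,\dots,x^L$ and continues with

$$x^{k+1}=x^k-\frac{\mu}{L}\sum_{j=k-L+1}^{k}\nabla f_j(x^j),\qquad k\ge L, \tag{1.2}$$

where $\mu>0$ and component indices are read modulo $L$. Any other fixed cyclic order is obtained by relabeling. We call $\mu$ *convergent* if $x^k\to x^\star$ for all initial points. By [3, Prop. 2.8], every sufficiently small $\mu$ is convergent and gives a linear rate.

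A cycle of $L$ iterations uses as many component gradients as one steepest descent step $x\mapsto x-\mu\nabla f(x)$. For a convergent $\mu$ we therefore define

$$\rho(\mu)=\sup_{x^1,\dots,x^L}\ \limsup_{k\to\infty}\|x^k-x^\star\|^{L/k},\qquad K(\mu)=\frac{1+\rho(\mu)}{1-\rho(\mu)}. \tag{1.3}$$

When $K$ is large, each reduction of the error by a factor $e$ asymptotically takes about $K/2$ cycles. Steepest descent with its best constant step size has the factor $(\kappa-1)/(\kappa+1)$, which corresponds to $K=\kappa$. One of the two motivations given in [3] is a saving in computation over steepest descent. We ask how large this saving can be when the problem, the order, and the step size are all chosen in favor of the method.

Work after [3] has mainly produced upper bounds. Explicit sufficient conditions on the step size appear in [13, 14]. Explicit linear rates were obtained in [6] and improved in [4, 15, 19] to $O(\bar\kappa\log(1/\epsilon))$ cycles, where $\bar\kappa\ge\kappa$ is formed from the Lipschitz constants of the component gradients. Mokhtari, Gürbüzbalaban, and Ribeiro [10] observed that the bound of [6] does not decide the comparison with steepest descent, and they designed a different method whose worst case is better than that of steepest descent.

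The oracle lower bounds of [1, 17] apply to all deterministic methods. They give a number of cycles of the order of the square root of the condition number, on specially constructed problems. A tight analysis for a single quadratic with a fixed gradient delay is given in [2]. None of these results excludes a class of sums on which (1.2) is far faster than steepest descent.

The bounds proved here hold for each problem (1.1) separately. Let

$$\theta=L^2\sin^2\frac{\pi}{2L},$$

so that $2\le\theta<\pi^2/4$ and $\theta\to\pi^2/4$ as $L\to\infty$. We establish the following.

(a) A step size is convergent if and only if an explicit quadratic form in $pL$ variables is positive definite (Proposition 2.2). This forces $\mu\lambda_{\max}<2\theta$ (Proposition 2.3).

(b) Every convergent step size satisfies $K(\mu)\ge\kappa/\theta-C\log(2p)$, with an absolute constant $C$. If all $Q_l$ are positive semidefinite, then $K(\mu)\ge\kappa/\theta-C\sqrt{\log(2p)}$ (Proposition 2.8).

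(c) The coefficient $1/\theta$ is optimal for every $L$ (Proposition 3.1).

(d) For each fixed $L\ge3$, the supremum of $\kappa/K(\mu)$ over all problems in $\mathbb R^p$ and all convergent step sizes has exact order $\log p$. For convex components its exact order is $\sqrt{\log p}$ (Proposition 3.5).

Thus, when $\kappa/\log(2p)\to\infty$, the asymptotic saving over steepest descent is at most a factor $\pi^2/4+o(1)\approx2.47$, whatever the structure of the quadratic sum.

Several of our tools have classical counterparts. Deriving an exact criterion from an energy identity follows the pattern of the Ostrowski–Reich theorem [16]. The form in (a) is a discrete version of the form that defines the central stability zone of Hill's equation, and the estimates in Proposition 2.3 parallel the tests of Lyapunov and Krein [18]. Thresholds of the same trigonometric type are known for scalar delay equations with constant coefficients [11]. Lemma 2.5 uses the device of writing a potential as a derivative (see e.g. [9]). Lemma 2.7(i) is a variant of results of Matsaev (see [5]) and Kahan [8] on nearly Hermitian matrices. The matrix in Lemma 3.3 is built from the classical logarithmic example for that problem [7]. A related logarithm slows down successive overrelaxation in the worst case [12], whereas here it speeds up a method in the best case.

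## 2. Convergence Analysis

Set $e^k=x^k-x^\star$, $B_l=\mu Q_l$, and $S=\mu Q$. Since $\nabla f(x^\star)=0$, iteration (1.2) becomes

$$Lv^k=-\sum_{j=k-L+1}^kB_je^j,\qquad k\ge L,\qquad\text{where }v^k=e^{k+1}-e^k. \tag{2.1}$$

Subtracting two consecutive equations gives

$$L(v^{k}-v^{k-1})=-B_{k}(e^{k}-e^{k-L}),\qquad k\ge L+1. \tag{2.2}$$

We allow complex errors, which affects neither convergence nor $\rho$. We also adjoin an arbitrary vector $e^0$, which does not enter (2.1).

A *window* is a tuple $y=(y^0,\dots,y^L)$ of vectors in $\mathbb C^p$. It is *periodic* if $y^0=y^L$ and *antiperiodic* if $y^0=-y^L$. With $\Delta y^l=y^l-y^{l-1}$, define

$$D(y,z)=L\sum_{l=1}^L(\Delta y^l)^*\Delta z^l,\qquad B(y,z)=\sum_{l=1}^L(y^l)^*B_lz^l,$$

where $*$ denotes the adjoint. Let $T$ be the linear map $(e^0,\dots,e^L)\mapsto(e^L,\dots,e^{2L})$. Then $\mu$ is convergent if and only if the spectral radius of $T$ is less than one, and in that case the radius equals $\rho(\mu)$.

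### 2.1. The Convergent Step Sizes

For $k\ge L$, set $m^k=\frac12(e^k+e^{k-L})$ and

$$\mathcal E_k=2(m^k)^*Sm^k+\sum_{j=k-L+1}^k\Big[L\|e^j-e^{j-1}\|^2-2(e^j-m^k)^*B_j(e^j-m^k)\Big].$$

**Lemma 2.1.** *For every $\mu$ and every $k\ge L$,*
$$\mathcal E_{k+1}=\mathcal E_k-4L\|m^{k+1}-m^k\|^2.$$

*Proof.* Expanding the last term of $\mathcal E_k$ and using (2.1), we obtain

$$\mathcal E_k=\sum_{j=k-L+1}^k\big[L\|v^{j-1}\|^2-2(e^j)^*B_je^j\big]-4L\operatorname{Re}(m^k)^*v^k.$$

By the symmetry of $B_{k+1}$ and (2.2),

$$(e^{k+1})^*B_{k+1}e^{k+1}-(e^{k+1-L})^*B_{k+1}e^{k+1-L}=2L\operatorname{Re}(m^{k+1})^*(v^k-v^{k+1}).$$

Hence

$$(\mathcal E_{k+1}-\mathcal E_k)/L=\|v^k\|^2-\|v^{k-L}\|^2-4\operatorname{Re}(m^{k+1}-m^k)^*v^k.$$

Since $2(m^{k+1}-m^k)=v^k+v^{k-L}$, the right side equals $-\|v^k+v^{k-L}\|^2$. ∎

**Proposition 2.2.** *For problem (1.1), the step size $\mu$ is convergent if and only if*

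$$D(y,y)>2B(y,y)\quad\text{for every nonzero antiperiodic window }y. \tag{2.3}$$

*Proof.* The window $z=(e^0,\dots,e^L)$ is, in a unique way, the sum of a constant window with value $m^L$ and an antiperiodic window $y$. In these terms,

$$\mathcal E_L=2(m^L)^*Sm^L+D(y,y)-2B(y,y).$$

Thus (2.3) holds if and only if $\mathcal E_L$ is a positive definite form in $z$.

Suppose that $\mu$ is convergent. Then $\mathcal E_k\to0$, and Lemma 2.1 gives

$$\mathcal E_L=4L\sum_{k\ge L}\|m^{k+1}-m^k\|^2. \tag{2.4}$$

If this sum vanishes, every $m^k$ equals the limit $0$. Then $e^{k+L}=-e^k$ for all $k\ge0$, and convergence forces $z=0$. Hence $\mathcal E_L$ is positive definite.

Conversely, assume (2.3), and suppose that $Tz=\lambda z$ with $z\ne0$ and $|\lambda|\ge1$. Then $e^{k+L}=\lambda e^k$ for all $k\ge 0$, so $\mathcal E_{2L}=|\lambda|^2\mathcal E_L\ge\mathcal E_L$. By Lemma 2.1, $m^L=\dots=m^{2L}$.

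If $\lambda=1$, then $e^k=m^k$ is constant. By (2.1), $Se^k=0$, which contradicts $z\neq0$.

If $\lambda\ne1$, then $m^L=m^{2L}=\lambda m^L$ shows that all $m^k$ vanish, so $e^{k+L}=-e^k$. Now (2.2) gives $L(v^k-v^{k-1})=-2B_ke^k$ for all $k\ge1$. Multiply by $(e^k)^*$ and sum over $k=1,\dots,L$. Since $(e^L)^*v^L=(e^0)^*v^0$, summation by parts gives $D(z,z)=2B(z,z)$, which contradicts (2.3). ∎

**Proposition 2.3.** *For problem (1.1), the convergent step sizes form an interval $(0,\bar\mu)$. Moreover:*

*(i) $\bar\mu\lambda_{\max}\le2\theta$, with equality if all $Q_l$ are equal.*

*(ii) If all $Q_l$ are positive semidefinite, then $\bar\mu\lambda_{\max}\ge2$, with equality if only one $Q_l$ is nonzero.*

*Proof.* The form $D$ is positive definite on antiperiodic windows, and $B$ is proportional to $\mu$. Hence (2.3) defines an interval $(0,\bar\mu)$.

For odd $j$, the window $y^l=\exp(i\pi jl/L)c$ is antiperiodic, with

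$$D(y,y)=4L^2\sin^2\Big(\frac{\pi j}{2L}\Big)\|c\|^2,\qquad B(y,y)=\mu c^*Qc.$$

Taking $j=1$ gives the inequality in (i). If all $Q_l$ are equal, the modes $j=1,3,\dots,2L-1$ are mutually orthogonal for both forms. They span the antiperiodic windows, so equality holds.

For (ii), an antiperiodic window satisfies $2y^l=\sum_{j\le l}\Delta y^j-\sum_{j>l}\Delta y^j$. By the Cauchy–Schwarz inequality,

$$(y^l)^*B_ly^l\le\frac L4\sum_{j=1}^L(\Delta y^j)^*B_l\Delta y^j.$$

Summing over $l$ gives $2B(y,y)\le\frac12\mu\lambda_{\max}D(y,y)$. If only $Q_l$ is nonzero, equality is attained by taking $\Delta y^j=c$ for $j\le l$ and $\Delta y^j=-c$ for $j>l$, where $Qc=\lambda_{\max}c$. ∎

The energy identity also gives a first lower bound, which does not involve the dimension.

**Proposition 2.4.** *Let $\mu$ be convergent for problem (1.1), and let $x^1=\dots=x^L=x^\star+c$, where $c$ is a unit eigenvector of $Q$ for $\lambda_{\min}$. Then for all $n\ge1$,*

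$$\max\{\|e^{nL}\|,\|e^{(n+1)L}\|\}\ge1-\sqrt{\theta n/\kappa}.$$

*Proof.* Take $e^0=c$. Then $m^L=c$ and $\mathcal E_L=2\mu\lambda_{\min}<4\theta/\kappa$. By (2.4) and the Cauchy–Schwarz inequality,
$$\|m^{(n+1)L}-c\|^2\le nL\cdot\frac{\mathcal E_L}{4L}\le\frac{\theta n}{\kappa}.$$
The claim follows because $m^{(n+1)L}$ is the average of the two errors. ∎

### 2.2. The Rate of Convergence

Proposition 2.4 describes only the first $\kappa/\theta$ cycles. It does not bound $\rho$, because $T$ need not be normal. To bound $\rho$, we show that $T(I-T)^{-1}$ is similar to a Hermitian matrix plus a bounded one.

In this subsection $\mu$ is convergent, and $C$ denotes absolute constants whose value may change between occurrences. We equip windows with the inner product

$$\langle y,z\rangle=(y^L)^*z^L+D(y,z).$$

Then $\|y^l\|^2\le2\|y\|^2$ for every $l$. We call a linear map *bounded* if its norm is at most $C$, and *controlled* if, in addition, its Frobenius norm is at most $C\sqrt p$. A bounded map of rank at most $p$ is controlled. So is the product of a controlled map and a bounded map, in either order.

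Let $\mathcal W_0$ be the space of windows with $y^0=y^L=0$. We use four linear maps:

- $\mathbf 1c$ is the constant window with value $c$.
- $(\Lambda y)^l=(l/L)y^l$. This map is bounded, because $\Delta(\Lambda y)^l=(l/L)\Delta y^l+y^{l-1}/L$.
- $Ru\in\mathcal W_0$ is defined by $D(\eta,Ru)=B(\eta,u)$ for all $\eta\in\mathcal W_0$. Equivalently, the second difference of $Ru$ at $l=1,\dots,L-1$ equals $-B_lu^l/L$.
- $J\eta=\sum_lB_l\eta^l$ for $\eta\in\mathcal W_0$. By the definition of $R$, we have $J^*=R\mathbf 1$.

No bound on the individual $Q_l$ is assumed. The next lemma derives a substitute from convergence alone.

**Lemma 2.5.** *The map $R$ is controlled, and hence $J$ is bounded.*

*Proof.* Let $G_l=G_0+B_1+\dots+B_l$, where the symmetric matrix $G_0$ is chosen so that $\sum_{l=0}^{L-1}G_l=0$. Define $g\ge0$ by $g^2=\|L^{-1}\sum_{l=0}^{L-1}G_l^2\|$, and set

$$\partial z=(L^{1/2}\Delta z^l)_{l=1}^L,\qquad \Xi_jz=(L^{-1/2}G_{l-1}z^{l-j})_{l=1}^L,\quad j=0,1.$$

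For $\eta\in\mathcal W_0$, summation by parts gives

$$B(\eta,z)=-(\partial\eta)^*\Xi_0z-(\Xi_1\eta)^*\partial z. \tag{2.5}$$

Clearly $\|\partial\|\le1$. Averaging over $l$ the inequality

$$\|G_{l-1}z^{l-j}\|^2\le2\|G_{l-1}z^L\|^2+2L\sum_{k=1}^L\|G_{l-1}\Delta z^k\|^2$$

gives $\|\Xi_j\|^2\le2g^2$. Each evaluation map $z\mapsto z^l$ has norm at most $\sqrt2$, so

$$\|\Xi_j\|_F^2\le\frac2L\sum_{l=0}^{L-1}\|G_l\|_F^2\le2pg^2.$$

By (2.5), it remains to show that $g\le C$.

Let $y$ be periodic. The window $\hat y^l=\exp(i\pi l/L)y^l$ is antiperiodic, and $\|\Delta\hat y^l\|\le\|\Delta y^l\|+\pi\|y^l\|/L$. Hence (2.3) gives

$$B(y,y)=B(\hat y,\hat y)\le\tfrac12D(\hat y,\hat y)\le(1+2\pi^2)\|y\|^2\le21\|y\|^2. \tag{2.6}$$

Suppose that $g>0$, and let $c$ be a unit eigenvector of $L^{-1}\sum_{l=0}^{L-1}G_l^2$ for the eigenvalue $g^2$. By the choice of $G_0$, there is $\eta\in\mathcal W_0$ with $\Delta\eta^l=G_{l-1}c/(4gL)$. It satisfies $\|\eta\|^2=1/16$, and (2.5) gives

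$$B(\eta,\mathbf 1c)=-g/4,\qquad |B(\eta,\eta)|\le2\sqrt2\,g/16\le g/4.$$

Since $B(\mathbf 1c,\mathbf 1c)=c^*Sc>0$, the periodic window $y=\mathbf 1c-\eta$ has $B(y,y)\ge g/4$. Also $\|y\|^2=17/16$, so (2.6) gives $g<90$. ∎

**Lemma 2.6.** *Let $N=T(I-T)^{-1}$. For a window $u$, write $c=u^L$ and $u^\circ=u-\mathbf 1c$. Then*

$$Nu=\mathbf 1S^{-1}\big[(I+JJ^*)c+J(R-\Lambda)u^\circ\big]+N_0u,\qquad N_0u=-\Lambda\mathbf 1c-Ru, \tag{2.7}$$

*and $N_0$ is controlled.*

*Proof.* The window $\phi=Nu$ satisfies $\phi=T(u+\phi)$. By the definition of $T$, (2.1), and (2.2),

$$\phi^0=c+\phi^L,\qquad L\Delta\phi^1=-\sum_{l=1}^LB_l(u^l+\phi^l),\qquad L(\Delta\phi^{l+1}-\Delta\phi^l)=B_lu^l\quad(1\le l<L).$$

The first and third relations give $\phi=\mathbf 1\phi^0-\Lambda\mathbf 1c-Ru$. The three relations together give

$$c=-\sum_{l=1}^L\Delta\phi^l=-L\Delta\phi^1-\sum_{l=1}^L\Big(1-\frac lL\Big)B_lu^l=\sum_{l=1}^LB_l(\phi+\Lambda u)^l.$$

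Now $\phi+\Lambda u=\mathbf 1\phi^0+\Lambda u^\circ-Ru$, and $\Lambda u^\circ\in\mathcal W_0$. Therefore $S\phi^0=c+J(Ru-\Lambda u^\circ)$. Substituting $Ru=J^*c+Ru^\circ$ yields (2.7). The map $N_0$ is controlled by Lemma 2.5. ∎

**Lemma 2.7.** *Let $H$ be a Hermitian matrix of rank at most $p$ and norm $h$. Let $\|E\|\le M$ and $\|E\|_F\le M\sqrt p$, where $M>0$. Denote the spectral radius of $H+E$ by $\varrho$, and set $\ell=\log(2p)$.*

*(i) We have $\varrho\ge h-108M\ell$.*

*(ii) If $H=\Pi H\Pi$ and $\Pi E\Pi=0$ for some orthogonal projection $\Pi$, then $\varrho\ge h-26M\sqrt\ell$.*

*Proof.* We may assume that the claimed lower bound is positive. Set $q_0=h/(9M)$ in case (i) and $q_0=h^2/(54M^2)$ in case (ii). In both cases $q_0\ge12\ell$ and $h\ge6M$. Let $q$ be the largest even integer not exceeding $q_0$, so that $q\ge q_0/2\ge6\ell>4$.

Let $\|\cdot\|_q$ denote the Schatten norm, and put $s=\|H\|_q\ge h$ and $b=3M$. Then $\operatorname{tr}H^q=s^q$ and $\|E\|_q\le Mp^{1/q}\le b$. We claim that

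$$|\operatorname{tr}(H+E)^q-s^q|\le s^q/2. \tag{2.8}$$

In case (i), expand the power and apply Hölder's inequality to each product. The left side of (2.8) is at most $(s+b)^q-s^q\le(e^{1/3}-1)s^q$, which proves the claim.

In case (ii), split $H+E$ into four blocks using $\Pi$ and $I-\Pi$. One block is $H$, and the other three have Schatten norm at most $b$. Expanding the trace in blocks and applying Hölder's inequality bounds the left side of (2.8) by

$$\operatorname{tr}\begin{pmatrix}s&b\\b&b\end{pmatrix}^q-s^q.$$

Since $s\ge2b$, this $2\times2$ matrix has one eigenvalue in $[0,b]$ and one in $[s,s+2b^2/s]$. The bound is therefore at most $(e^{1/3}-1+2^{-4})s^q\le s^q/2$.

The squared moduli of the eigenvalues of a matrix sum to at most its squared Frobenius norm. Hence (2.8) gives

$$h^q/2\le|\operatorname{tr}(H+E)^q|\le\varrho^{q-2}\|H+E\|_F^2\le4ph^2\varrho^{q-2}.$$

It follows that

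$$\varrho\ge h(8p)^{-1/(q-2)}\ge h(1-6\ell/q)\ge h-12\ell h/q_0.$$

The last term equals $108M\ell$ in case (i). In case (ii) it equals $648M^2\ell/h$, which is at most $26M\sqrt\ell$. ∎

**Proposition 2.8.** *There is an absolute constant $C$ such that, for every problem (1.1) and every convergent $\mu$,*

$$K(\mu)\ \ge\ \frac{2}{\mu\lambda_{\min}}-C\log(2p)\ >\ \frac\kappa\theta-C\log(2p). \tag{2.9}$$

*If all $Q_l$ are positive semidefinite, then (2.9) holds with $\sqrt{\log(2p)}$ in place of $\log(2p)$.*

*Proof.* The second inequality follows from Proposition 2.3(i). The eigenvalues of $N$ are the numbers $\lambda/(1-\lambda)$, where $\lambda$ is an eigenvalue of $T$. Their moduli are at most $\rho/(1-\rho)=(K-1)/2$. It therefore suffices to bound the spectral radius of $N$ from below.

*General components.* The decomposition $u=\mathbf 1c+u^\circ$ is orthogonal. Set $A=I+JJ^*$, so that $I\preceq A\preceq CI$, and change coordinates by

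$$\Gamma(c,u^\circ)=\big(A^{1/2}c+A^{-1/2}J(R-\Lambda)u^\circ,\ u^\circ\big).$$

Both $\Gamma$ and $\Gamma^{-1}$ are bounded. By (2.7),

$$\Gamma N\Gamma^{-1}=\begin{pmatrix}A^{1/2}S^{-1}A^{1/2}&0\\0&0\end{pmatrix}+\Gamma N_0\Gamma^{-1}.$$

The first term is Hermitian of rank $p$, with norm $\|S^{-1/2}AS^{-1/2}\|\ge1/(\mu\lambda_{\min})$. The second term is controlled. Lemma 2.7(i) gives (2.9).

*Convex components.* Now the form $B$ is positive semidefinite. Windows in $\mathcal W_0$ are antiperiodic, so $B(\eta,\eta)\le\|\eta\|^2$ on $\mathcal W_0$ by (2.3). Set $\tilde J=S^{-1/2}J$. Applying the Cauchy–Schwarz inequality for $B$ to $c^*J\eta=B(\mathbf 1c,\eta)$ and to $\|Ru\|^2=B(Ru,u)$ gives

$$\|\tilde J\eta\|^2\le B(\eta,\eta),\qquad\|Ru\|^2\le B(u,u). \tag{2.10}$$

In particular, $\|\tilde J\|\le1$.

Let $\mathbf r=(I-\Lambda)\mathbf 1$. Every window has a unique representation $u=\mathbf 1c+\mathbf rb+\eta$ with $b,c\in\mathbb C^p$ and $\eta\in\mathcal W_0$. We use the coordinates $(\tilde c,\tilde b,\eta)=(S^{1/2}c,S^{1/2}b,\eta)$ with the direct sum norm. By (2.7), the coordinates of $Nu$ are

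$$\Big((S^{-1}+\tilde J\tilde J^*-I)\tilde c+\tilde J(R-\Lambda)(\mathbf rb+\eta),\quad\tilde c,\quad-\tilde J^*\tilde c-R\mathbf rb-R\eta\Big).$$

The block from the first coordinate to the first coordinate is Hermitian, with norm at least $1/(\mu\lambda_{\min})-1$.

The entries of $\mathbf rb$ and $\Lambda\mathbf rb$ are multiples of $b$ by numbers in $[0,1]$. Hence $B(\mathbf rb,\mathbf rb)$ and $B(\Lambda\mathbf rb,\Lambda\mathbf rb)$ are at most $\|\tilde b\|^2$. By (2.10), $\|R\mathbf rb\|\le\|\tilde b\|$ and $\|\tilde J\Lambda\mathbf rb\|\le\|\tilde b\|$. Thus all the other blocks are bounded. Each has rank at most $p$, except $\eta\mapsto-R\eta$, which is controlled by Lemma 2.5. Lemma 2.7(ii), with $\Pi$ the projection onto the first coordinate, completes the proof. ∎

**Remark 1.** We have not tried to make $C$ small. The bound is informative when $\kappa$ is large compared with the correction term.

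## 3. Sharpness of the Bound

We treat the two terms of (2.9) separately.

### 3.1. Case I: The Leading Term

**Proposition 3.1.** *Fix $L\ge 2$, and let $p=2$ and $Q_l=L^{-1}\operatorname{diag}(1,\kappa)$ for all $l$. Then $\inf_{0<\mu<\bar\mu}K(\mu)/\kappa\to1/\theta$ as $\kappa\to\infty$.*

*Proof.* The lower bound is Proposition 2.8. For the upper bound, fix $\delta\in(0,1)$ and take $\mu=2\theta(1-\delta)/\kappa$. The recursion for the second coordinate does not depend on $\kappa$, and it converges by Proposition 2.3(i). The recursion for the first coordinate has the characteristic equation

$$z^L-z^{L-1}+\frac{\mu}{L^2}(z^{L-1}+\dots+1)=0.$$

As $\mu\to0$, one root is $1-\mu/L+O(\mu^2)$ and the others tend to zero. Hence $\rho=1-\mu+O(\mu^2)$ for large $\kappa$, and $K/\kappa\to1/(\theta(1-\delta))$. Now let $\delta\to0$. ∎

### 3.2. Case II: The Logarithmic Term

Fix $L\ge3$. In this subsection $C_L$ denotes constants that depend only on $L$. For a square matrix $A$, write $\operatorname{Re}A=(A+A^*)/2$ and $\operatorname{Im}A=(A-A^*)/(2i)$.

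We construct Hermitian matrices $Q_l$ on $\mathbb C^{2n}$. Identifying $\mathbb C^{2n}$ with $\mathbb R^{4n}$ turns them into real symmetric matrices and changes neither $\kappa$ nor $\rho$. Set $\mu=L$, $\omega=\exp(-2\pi i/L)$, $\sigma=\sin^2(\pi/(2L))$, and

$$Q_l=\begin{pmatrix}P&\omega^{-l}Y^{1/2}\\ \omega^lY^{1/2}&\sigma I\end{pmatrix},\qquad\text{so that}\quad Q=L\begin{pmatrix}P&0\\0&\sigma I\end{pmatrix}. \tag{3.1}$$

The positive definite $n\times n$ matrices $P$ and $Y$ will be chosen so that $P$ has a very small eigenvalue, while all the slow modes of the iteration share one characteristic root that does not depend on $n$.

Define

$$a(z)=\sum_{j=0}^{L-1}z^{-j},\qquad d(z)=z-1+\sigma a(z),\qquad b(z)=\frac{a(\omega z)}{d(\omega z)}.$$

The zeros of $d$ are the characteristic roots for the scalar problem $Q_l=\sigma$. That problem has $\mu\lambda_{\max}=\theta$, so by Proposition 2.3(i) its roots lie in $|z|<r_0$ for some $r_0\in(0,1)$. Both $a$ and $b$ are bounded on $|z|\ge r_0$.

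Since $a(1)=L$, the function $t=(1-z)/a(z)$ is an analytic coordinate near $z=1$, with inverse $z(t)=1-Lt+O(t^2)$. Write

$$\beta(t)=b(z(t))=\sum_{j\ge1}\beta_jt^j=\beta_1t+t^2\tau(t).$$

There is no constant term because $a(\omega)=0$. Fix $t_0>0$ such that $z(t)$ and $\beta(t)$ are analytic, and $a(z(t))\ne0$, on a neighborhood of $|t|\le t_0$.

**Lemma 3.2.** *(i) The number $\beta_1$ is real, and $\nu=\operatorname{Im}\tau(0)$ is positive.*

*(ii) If $\|P\|+\|Y\|$ is smaller than a positive constant depending only on $L$, then the spectral radius of $T$ is at most the largest of $r_0^L$ and the numbers $|z(t)|^L$ for which $|t|\le t_0$ and $P-tI-\beta(t)Y$ is singular.*

*Proof.* (i) Set $z=\exp(s)$, $\vartheta=2\pi/L$, and $\chi=2-2\cos\vartheta$. Summing the geometric series gives

$$b(z)=\frac{1-z^{-L}}{\sigma(1-z^{-L})+\omega z+(\omega z)^{-1}-2}=-\frac{1-z^{-L}}{\chi}\Big(1+\frac{\sigma L-2i\sin\vartheta}{\chi}\,s+O(s^2)\Big).$$

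The series $1-z^{-L}=Ls+\cdots$ and $s=-Lt+\cdots$ have real coefficients. Hence $\beta_1=L^2/\chi$ and $\nu=2L^3\sin\vartheta/\chi^2$, which is positive because $L\ge3$.

(ii) The substitution $e^k=(\xi^k,\omega^k\eta^k)$ preserves norms and turns (2.1) into a recursion with constant coefficients. A number $z\neq0$ is a characteristic root of this recursion if and only if, for some $(\xi,\eta)\ne0$,

$$(z-1)\xi+a(z)(P\xi+Y^{1/2}\eta)=0,\qquad d(\omega z)\eta+a(\omega z)Y^{1/2}\xi=0.$$

If $|z|\ge r_0$, then $\eta=-b(z)Y^{1/2}\xi$. Thus $\xi\ne0$ and

$$(z-1)\xi+a(z)(P-b(z)Y)\xi=0.$$

This implies $|z-1|\le C_L(\|P\|+\|Y\|)$. Under the hypothesis, therefore, $z=z(t)$ with $|t|\le t_0$. Dividing by $a(z)$ gives $(P-tI-\beta(t)Y)\xi=0$. ∎

Let $Z$ be the $n\times n$ matrix with ones on the first superdiagonal and zeros elsewhere. For $\gamma\ge3$ and $0<\varepsilon\le1$, define on the open unit disk

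$$\Phi(\zeta)=\gamma^2+\varepsilon\big(1+i\pi-\log(1-\zeta)\big).$$

For $\alpha\in\{1,\frac12\}$, let $\psi=\Phi^\alpha$ (principal branches), and set

$$W=\psi(Z),\qquad V=W^{-1},\qquad U=\operatorname{Im}W.$$

Since $Z$ is nilpotent, the only eigenvalue of $V$ is $t_1=1/\psi(0)$, which does not depend on $n$.

**Lemma 3.3.** *For all $n\ge2$:*

*(i) $\operatorname{Re}W\succeq\gamma I$, $\|V\|\le1/\gamma$, and $\operatorname{Re}t_1\ge|t_1|/\sqrt2$.*

*(ii) If $\alpha=\frac12$, then $\frac\varepsilon2\operatorname{Re}V\preceq U\preceq5\varepsilon\operatorname{Re}V$.*

*(iii) $0\prec U\preceq5\varepsilon I$ and $\|U^{1/2}VU^{-1/2}\|\le4/\gamma$.*

*(iv) $\|W\|\ge(\varepsilon\log n)^\alpha$.*

*Proof.* For $F$ analytic in the disk and $0<r<1$,

$$\xi^*F(rZ)\xi=\frac1{2\pi}\int_0^{2\pi}F(re^{is})\Big|\sum_j\xi_je^{-ijs}\Big|^2ds.$$

Letting $r\to1$ shows that $\operatorname{Re}F\ge0$ implies $\operatorname{Re}F(Z)\succeq0$. Therefore linear inequalities among real and imaginary parts of analytic functions carry over to the corresponding matrices.

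We have $\operatorname{Re}\Phi\ge\gamma^2$ and $\varepsilon\le\operatorname{Im}\Phi\le5\varepsilon$. For both values of $\alpha$, it follows that $\operatorname{Re}\psi\ge\gamma$ and $0<\arg\psi<\pi/4$. This proves (i), and it also gives

$$\operatorname{Re}V=V^*(\operatorname{Re}W)V\succeq\gamma V^*V. \tag{3.2}$$

If $\alpha=\frac12$, then

$$\operatorname{Im}\psi=\frac{\operatorname{Im}\Phi}{2\operatorname{Re}\psi},\qquad\frac1{2\operatorname{Re}\psi}\le\operatorname{Re}\frac1\psi\le\frac1{\operatorname{Re}\psi}.$$

This proves (ii). Together with (3.2), it gives $0\prec U\preceq5\varepsilon\gamma^{-1}I$ and

$$V^*UV\preceq5\varepsilon\gamma^{-1}V^*V\preceq5\varepsilon\gamma^{-2}\operatorname{Re}V\preceq10\gamma^{-2}U.$$

If $\alpha=1$, then $\varepsilon I\preceq U\preceq5\varepsilon I$, so $V^*UV\preceq5\gamma^{-2}U$. Thus (iii) holds in both cases.

Finally, for the unit vector $\xi$ with all entries $n^{-1/2}$,

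$$\operatorname{Re}\xi^*\Phi(Z)\xi=\gamma^2+\varepsilon\Big(1+\sum_{j=1}^{n-1}\frac{n-j}{nj}\Big)=\gamma^2+\varepsilon\sum_{j=1}^n\frac1j\ge\varepsilon\log n.$$

Since $\Phi(Z)$ is $W$ or $W^2$, (iv) follows. ∎

**Lemma 3.4.** *If $\gamma$ is sufficiently large and $\varepsilon$ is sufficiently small, depending only on $L$, then for every $n\ge2$ there are Hermitian matrices $X,Y_0,P_0$ such that*

$$P_0=XV+Y_0\beta(V), \tag{3.3}$$

$$\|X-I\|\le\frac14,\qquad0\prec Y_0\preceq\frac{3}{2\nu}U,\qquad\frac12\operatorname{Re}V\preceq P_0\preceq\frac32\operatorname{Re}V. \tag{3.4}$$

*Proof.* Take $\gamma$ so large that $4/\gamma\le t_0$ and $\sum_{j\ge1}|\beta_{j+2}|(4/\gamma)^j\le\nu/3$. We first solve $\operatorname{Im}(Y_0\tau(V))=U$ for a Hermitian matrix $Y_0$. This equation is equivalent to

$$Y_0=\frac1\nu U-\frac1\nu\operatorname{Im}\big(Y_0(\tau(V)-\tau(0)I)\big).$$

Give the Hermitian matrices the norm $\|A\|_U=\|U^{-1/2}AU^{-1/2}\|$. By Lemma 3.3(iii),

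$$\|U^{1/2}(\tau(V)-\tau(0)I)U^{-1/2}\|\le\nu/3.$$

The right side of the equation for $Y_0$ is therefore a contraction with constant $1/3$. Its fixed point satisfies $\|Y_0\|_U\le3/(2\nu)$ and $\|Y_0-U/\nu\|_U\le1/(2\nu)$. This gives the bounds on $Y_0$ in (3.4), and in particular $\|Y_0\|\le C_L\varepsilon$.

By construction, $H=W-Y_0\tau(V)$ is Hermitian. Define

$$P_0=V^*HV,\qquad X=I-\beta_1Y_0-2\operatorname{Re}\big(Y_0V\tau(V)\big).$$

Since $V$ commutes with $\tau(V)$,

$$XV+Y_0\beta(V)=V-V^*\tau(V)^*Y_0V=V^*H^*V=P_0,$$

which is (3.3). Both $\|X-I\|$ and $\|H-\operatorname{Re}W\|$ are at most $C_L\varepsilon$. For small $\varepsilon$ we thus have $\|X-I\|\le\frac14$ and $\frac12\operatorname{Re}W\preceq H\preceq\frac32\operatorname{Re}W$. The bounds on $P_0$ now follow from the identity in (3.2). ∎

**Proposition 3.5.** *For each $L\ge3$ there are constants $\rho_L<1$ and $\delta_L>0$ with the following property. For every $p\ge8$ there are two problems (1.1) in $\mathbb R^p$ for which $\mu=L$ is convergent with $\rho(\mu)\le\rho_L$, and*

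*(i) the first has $\kappa\ge\delta_L\log p$;*

*(ii) the second has all $Q_l$ positive definite and $\kappa\ge\delta_L\sqrt{\log p}$.*

*Consequently, for fixed $L\ge3$ and $p\to\infty$, the supremum of $\kappa/K(\mu)$ over problems and convergent step sizes is $\Theta(\log p)$. Over problems with convex components it is $\Theta(\sqrt{\log p})$.*

*Proof.* Let $n=\lfloor p/4\rfloor$. Take $\alpha=1$ for (i) and $\alpha=\frac12$ for (ii). In (3.1) use

$$P=X^{-1/2}P_0X^{-1/2},\qquad Y=X^{-1/2}Y_0X^{-1/2}.$$

Both matrices are positive definite, with $\|P\|\le2/\gamma$ and $\|Y\|\le C_L\varepsilon$. Hence Lemma 3.2(ii) applies for large $\gamma$ and small $\varepsilon$. All restrictions on these two parameters will depend only on $L$.

For $|t|\le t_0$, identity (3.3) gives the factorization

$$X^{1/2}\big(P-tI-\beta(t)Y\big)X^{1/2}=\big(X+Y_0F(t)\big)(V-tI),\qquad F(t)=\sum_{j\ge1}\beta_j\sum_{k=0}^{j-1}t^{j-1-k}V^k.$$

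Since $\|V\|\le t_0$, we have $\|F(t)\|\le\sum_jj|\beta_j|t_0^{j-1}\le C_L$. For small $\varepsilon$, the factor $X+Y_0F(t)$ is therefore invertible, and the product is singular only at $t=t_1$.

By Lemma 3.3(i), $|t_1|\le1/\gamma$ and

$$|z(t_1)|^2=1-2L\operatorname{Re}t_1+O(|t_1|^2)<1$$

when $\gamma$ is large. Lemma 3.2(ii) now shows that the spectral radius of $T$ is at most $\max\{r_0,|z(t_1)|\}^L$. This number is less than one and does not depend on $n$. Let $\rho_L$ be the larger of its values for the two choices of $\alpha$.

Next we bound $\kappa$. There is a unit vector $\xi$ with $\|V\xi\|=1/\|W\|$, so the smallest eigenvalue of $\operatorname{Re}V$ is at most $1/\|W\|$. By (3.4), the smallest eigenvalue of $P$ is at most $2/\|W\|$. From (3.1) and Lemma 3.3(iv),

$$\kappa\ge\frac\sigma2\|W\|\ge\frac\sigma2(\varepsilon\log n)^\alpha.$$

If $\alpha=\frac12$, then Lemma 3.3(ii) and (3.4) give $Y_0\preceq(15\varepsilon/\nu)P_0$. For small $\varepsilon$, the Schur complement $P-Y/\sigma$ in (3.1) is then positive definite, and so is every $Q_l$.

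This constructs the problems in $\mathbb R^{4n}$. On the remaining $p-4n$ coordinates set $Q_l=\sigma I$. These coordinates have a convergence factor below $r_0^L$ and do not decrease $\kappa$.

The last assertion follows from (i) and (ii), together with Proposition 2.8 and $K\ge1$. ∎

**Remark 2.** The gain in Proposition 3.5 is asymptotic. By Proposition 2.4, the same problems have initial points from which the error remains of its initial order for a number of cycles proportional to $\kappa$. The examples show that a transient of this kind cannot be turned into a dimension-free bound on $\rho$.

## 4. Initialization and Nonquadratic Components

The supremum in (1.3) runs over all initial points. The lower bound also holds for the simplest initialization suggested in [3], in which these points coincide.

**Proposition 4.1.** *Let $\mu$ be convergent for problem (1.1), and let $\rho_x=\limsup_k\|x^k-x^\star\|^{L/k}$ for the initialization $x^1=\dots=x^L=x$. For almost every $x$, the bounds of Proposition 2.8 hold for $(1+\rho_x)/(1-\rho_x)$, with a possibly larger absolute constant.*

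*Proof.* Let $w$ be an eigenvalue of $N$ of largest modulus. The proof of Proposition 2.8 shows that $|w|\ge1/(\mu\lambda_{\min})-C\log(2p)$, with $\sqrt{\log(2p)}$ in the convex case. If $|w|\le\|N_0\|$, then $|w|\le C$, and the claim is trivial after enlarging the constant.

Otherwise, let $\varphi\ne0$ be a linear functional with $\varphi N=w\varphi$. If $\varphi$ vanished on all constant windows, then (2.7) would give $\varphi N_0=w\varphi$, contradicting $|w|>\|N_0\|$. Hence $\varphi(\mathbf 1c)\ne0$ for all $c\in\mathbb R^p$ outside a proper subspace. With $\lambda=w/(1+w)$ we have $\varphi(T^n\mathbf 1c)=\lambda^n\varphi(\mathbf 1c)$. For $x=x^\star+c$ it follows that $\rho_x\ge|\lambda|$, and therefore $\rho_x/(1-\rho_x)\ge|w|$. ∎

The quadratic bounds also limit any local linear convergence estimate for smooth components.

**Proposition 4.2.** *Let $f_1,\dots,f_L$ be twice continuously differentiable near a point $x^\star$ at which $\nabla f=0$ and $\nabla^2f$ is positive definite. Suppose there are $M>0$ and $r\in(0,1)$ such that the iterates (1.2) satisfy*

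$$\|x^k-x^\star\|\le Mr^{k/L}\max_{1\le l\le L}\|x^l-x^\star\|$$

*for all $k$ and all initial points in a neighborhood of $x^\star$. Then $\mu$ is convergent for the quadratic problem with $Q_l=\nabla^2f_l(x^\star)$, and $r\ge\rho(\mu)$. In particular, $(1+r)/(1-r)$ obeys the bounds of Proposition 2.8 for these Hessians.*

*Proof.* Start from $x^l=x^\star+\delta e^l$, $l=1,\dots,L$. For fixed $k$, the chain rule shows that $(x^k-x^\star)/\delta$ tends to the solution $e^k$ of (2.1) as $\delta\to0$. Hence $\|e^k\|\le Mr^{k/L}\max_{1\le l\le L}\|e^l\|$ for every real solution of (2.1). ∎

## 5. Application to Wireless Sensor Networks

In the distributed implementation of [3], the order of the components is the route of a message around a ring of sensors. Proposition 2.3 limits what can be gained by choosing this route. For convex quadratic components, every route satisfies $2\le\bar\mu\lambda_{\max}\le2\theta$, so rerouting changes $\bar\mu$ by a factor of less than $\pi^2/4$.

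For a given route, Proposition 2.2 reduces the computation of $\bar\mu$ to a symmetric eigenvalue problem. As an illustration, take an idealized form of the source localization problem of [3, §4.2]. The $L\ge4$ sensors are equally spaced on a circle and visited in their natural order, the source is at the center, and the measurements are noiseless. The Hessians at the source are

$$Q_l=q\,n_ln_l',\qquad n_l=\big(\cos(2\pi l/L),\ \sin(2\pi l/L)\big)',\qquad q>0,$$

so that $\lambda_{\max}=qL/2$.

It suffices to test (2.3) on real windows. Identify $\mathbb R^2$ with $\mathbb C$ and write $y^l=\sum_j\hat y_j\exp(i\pi jl/L)$, where $j$ runs over the odd residues modulo $2L$. With $s_j=4L^2\sin^2(\pi j/(2L))$, Parseval's identity gives

$$D(y,y)-2B(y,y)=\sum_j\Big(s_j|\hat y_j|^2-\mu\lambda_{\max}\big|\hat y_j+\overline{\hat y_{4-j}}\big|^2\Big).$$

This form is positive definite if and only if $2\mu\lambda_{\max}(1/s_j+1/s_{4-j})<1$ for all $j$. For $L\ge4$, the indices $j$ and $4-j$ cannot both be $\pm1$ modulo $2L$, so the pair $\{1,3\}$ is the most restrictive. Therefore

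$$\bar\mu\lambda_{\max}=\frac{2L^2}{\csc^2\frac{\pi}{2L}+\csc^2\frac{3\pi}{2L}}\ \longrightarrow\ \frac{9\pi^2}{20}\qquad(L\to\infty).$$

For the iteration linearized at the source, the perimeter route in a large network thus attains nine tenths of the universal upper limit $\pi^2/2$.

## References

[1] A. Agarwal and L. Bottou, *A lower bound for the optimization of finite sums*, in Proc. ICML, 2015.

[2] Y. Arjevani, O. Shamir, and N. Srebro, *A tight convergence analysis for stochastic gradient descent with delayed updates*, in Proc. ALT, 2020.

[3] D. Blatt, A. O. Hero, and H. Gauchman, *A convergent incremental gradient method with a constant step size*, SIAM J. Optim., 18 (2007), pp. 29–51. Statement numbers refer to the preprint version.

[4] H. R. Feyzmahdavian and M. Johansson, *Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees*, J. Mach. Learn. Res., 24 (2023).

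[5] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*, AMS, Providence, RI, 1970.

[6] M. Gürbüzbalaban, A. Ozdaglar, and P. A. Parrilo, *On the convergence rate of incremental aggregated gradient algorithms*, SIAM J. Optim., 27 (2017), pp. 1035–1048.

[7] W. Kahan, *Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^\ast\|\le\|Z+Z^\ast\|(\log_2n+0.038)$*, Proc. Amer. Math. Soc., 39 (1973), pp. 235–241.

[8] W. Kahan, *Spectra of nearly Hermitian matrices*, Proc. Amer. Math. Soc., 48 (1975), pp. 11–17.

[9] V. G. Maz'ya and I. E. Verbitsky, *The Schrödinger operator on the energy space: boundedness and compactness criteria*, Acta Math., 188 (2002), pp. 263–302.

[10] A. Mokhtari, M. Gürbüzbalaban, and A. Ribeiro, *Surpassing gradient descent provably: a cyclic incremental method with linear convergence rate*, SIAM J. Optim., 28 (2018), pp. 1420–1447.

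[11] R. Ogita, H. Matsunaga, and T. Hara, *Asymptotic stability condition for a class of linear delay difference equations of higher order*, J. Math. Anal. Appl., 248 (2000), pp. 83–96.

[12] P. Oswald, *On the convergence rate of SOR: a worst case estimate*, Computing, 52 (1994), pp. 245–255.

[13] T. Sun, Y. Sun, D. Li, and Q. Liao, *General proximal incremental aggregated gradient algorithms: better and novel results under general scheme*, in Proc. NeurIPS, 2019.

[14] P. Tseng and S. Yun, *Incrementally updated gradient methods for constrained and regularized optimization*, J. Optim. Theory Appl., 160 (2014), pp. 832–853.

[15] N. D. Vanli, M. Gürbüzbalaban, and A. Ozdaglar, *Global convergence rate of proximal incremental aggregated gradient methods*, SIAM J. Optim., 28 (2018), pp. 1282–1300.

[16] R. S. Varga, *Matrix Iterative Analysis*, Prentice-Hall, Englewood Cliffs, NJ, 1962.

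[17] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, in Proc. NIPS, 2016.

[18] V. A. Yakubovich and V. M. Starzhinskii, *Linear Differential Equations with Periodic Coefficients*, Wiley, New York, 1975.

[19] F. Zhu, R. W. Heath Jr., and A. Mitra, *A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms*, arXiv:2602.05304, 2026.
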